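\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{model}{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Top}{\mathrm{top}}
\newcommand{\msig}{\boldsymbol{\Sigma}}
\newcommand{\hmsig}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\mpp}{\mathbf{P}}
\newcommand{\mq}{\mathbf{Q}}
\newcommand{\mv}{\mathbf{V}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
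\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}
\title{Combinatorial Sparse PCA via an Entrywise Truncation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumar, Sarkar, Tian, and Zhang \cite{KSTZ26} proved that a restarted truncated power method finds a vector close to a sparse leading eigenspace of an otherwise arbitrary covariance matrix. When the eigenspace is supported on $s$ of the $d$ coordinates, the method uses $s^2\cdot\mathrm{polylog}(d)$ samples.

We give a short proof of their theorem, for the same algorithm and with no loss in any parameter. A three-line argument bounds the combined error of sampling and truncation in each coordinate, and two triangle inequalities then show that the angle to a leading eigenspace contracts. This replaces the truncation lemma of Yuan and Zhang, its extension to subspaces, and all matrix concentration inside the iteration. The only outside tools are Bernstein's inequality and, for the final selection step, a net of the sphere.
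\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

When the dimension $d$ is comparable to the sample size $n$ or larger, the top eigenvector of a sample covariance matrix can be far from that of the population covariance $\msig$ \cite{JL09}. Sparse PCA avoids this difficulty by assuming that the population eigenvector has at most $s \ll d$ nonzero entries. Polynomial-time algorithms are then believed to need roughly $s^2$ samples \cite{BR13}.

\medskip\noindent\textbf{Models of sparse PCA.}
Fast thresholding algorithms \cite{JL09,Ma13,DM16} have mostly been studied for spiked covariances, in which $\msig$ is a multiple of the identity plus a low-rank term. The following model asks only for sparsity and an eigengap.

\begin{model}[General model]\label{model:general}
We observe $n$ independent samples from a $\sigma$-sub-Gaussian distribution on $\R^d$. Its covariance $\msig$ has an $s$-sparse unit top eigenvector $\vv$, and its two largest eigenvalues satisfy $\lam_2 \le 0.9\lam_1$.
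\end{model}

Semidefinite programming solves this problem \cite{VCLR13}, but slowly. Kumar, Sarkar, Tian, and Zhang \cite{KSTZ26} showed that it is enough to run the truncated power method of \cite{YZ13} from every coordinate vector. Most of their proof is spent on truncation. They use a sharp estimate of how much truncation lowers the cosine with a sparse vector, extend it to subspaces, and then convert it to a statement about the cotangent, which is the quantity that a power step improves. This prompts the question we answer here.
\[
\text{\emph{Can truncation be treated simply as an additive error in an ordinary power step?}}
\]

\subsection{Contributions}

\textbf{Restarted truncated power method.}
We analyze Algorithm~\ref{alg:tpm}, which is Algorithm~1 of \cite{KSTZ26}. The map $\Top_r$ keeps the $r$ entries of largest magnitude and sets the others to zero.\footnote{Ties may be broken by any rule that does not look at later batches, and $\Top_r$ is the identity if $r \ge d$. If Line~\ref{line:step} would divide by zero, the previous iterate is kept.}

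\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\mathsf{RTPM}(\{\vx_j\}_{j\in[n]}, r, T)$, from \cite{KSTZ26}}\label{alg:tpm}
$B \gets \lfloor n/T\rfloor$\;
Write $\hmsig_t := \frac1B\sum_{j=(t-1)B+1}^{tB}\vx_j\vx_j^\top$ for $t \in [T]$, and $\hmsig := \frac1n\sum_{j=1}^n\vx_j\vx_j^\top$\;
\For{$i\in[d]$}{
  $\vu_0^{(i)}\gets\ve_i$\;
  \For{$t\in[T]$}{
    $\vu_t^{(i)}\gets \Top_r(\hmsig_t\vu_{t-1}^{(i)})\,/\,\norm{\Top_r(\hmsig_t\vu_{t-1}^{(i)})}_2$\label{line:step}\;
  }
}
\Return{\textup{a vector $\vu\in\{\vu_T^{(1)},\dots,\vu_T^{(d)}\}$ maximizing $\vu^\top\hmsig\vu$}}
\end{algorithm}

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Consider Model~\ref{model:general} with $\sigma^2=O(\lam_1)$ and $s\ge2$, and let $\delta\in(0,1)$. For suitable
\[
r=\Theta(s^2),\qquad T=\Theta(\log s),\qquad n=\Omega\Big(s^2\log(s)\log\frac d\delta\Big),
\]
Algorithm~\ref{alg:tpm} takes $O(nd^2)$ time, and its output satisfies $\langle\vu,\vv\rangle^2\ge\frac9{10}$ with probability at least $1-\delta$.
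\end{theorem}

The formal version allows a leading eigenspace of any dimension $k$, any gap $\gamma$, and any accuracy $\Delta$. It contains the main theorem of \cite{KSTZ26}, their Theorem~2. The result is theirs, and our contribution is the proof.

\medskip\noindent\textbf{An entrywise analysis.}
Truncation is not a small perturbation in $\ell_2$, since an early step may discard most of the vector. It is small in $\ell_\infty$. Let $S$ be the support of the eigenspace, and let $\theta$ be the angle between the iterate and the eigenspace. A discarded entry is no larger than any of the $r-s$ or more kept entries outside $S$. Up to sampling noise, those entries have total norm at most $\lam_1\sin\theta$. Each entry is therefore changed by $O(\lam_1\sin\theta/\sqrt r)$ plus noise. We pay for this error only on the $s$ coordinates of $S$, because zeroing any other coordinate moves the vector toward the eigenspace. This shortens the proof in three ways.
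\begin{enumerate}
\item Lemma~\ref{lem:trunc}, whose proof is three lines, replaces the Yuan--Zhang truncation lemma, its two-case proof, and its subspace extension \cite[Lemmas 6, 8, and 15]{KSTZ26}.
\item The progress estimate is linear, so no conversion between cosines and cotangents is needed. It also shows that an accurate iterate stays accurate, a case outside the hypothesis of \cite[Lemma 9]{KSTZ26}.
\item Each iteration needs only a scalar tail bound for each coordinate of $(\hmsig_t-\msig)\vu_{t-1}$. The original argument controls both an operator norm and a bilinear form on a data-dependent support.
\end{enumerate}

\subsection{Related work}

\textbf{The original proof.}
We keep the outer frame of \cite{KSTZ26}: find an eigengap near $\lam_1$ by pigeonhole, follow the restart at a heavy coordinate, track its angle to the eigenspace above the gap, and pass through Rayleigh quotients to handle the selection step. These ideas are theirs. Each is proved below, and we use no lemma of that paper as a black box.

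\medskip\noindent\textbf{Noisy power methods.}
Contracting a tangent down to a noise floor, with separate error budgets for its numerator and denominator, is the method of Hardt and Price \cite[Lemma 2.3 and Theorem 2.4]{HP14}. Our Lemma~\ref{lem:progress} follows this pattern. Their result does not apply directly, because it requires the whole error to be small in $\ell_2$.

\medskip\noindent\textbf{Truncated power methods.}
Yuan and Zhang \cite{YZ13} proved convergence from a sufficiently correlated start. Haj{\l}asz, Musco, Weare, and Webber \cite[Theorem 1]{HMWW26} treat Hermitian matrices whose leading eigenvector is only approximately sparse. Their theorem assumes exact matrix-vector products and a simple leading eigenvalue. Iakovidis and Pensia \cite{IP26} give a different algorithm for certifying sparse quadratic forms, and show that the restarted method can fail on general positive semidefinite inputs. Comparing a discarded entry with an average of the kept ones is a standard device in sparse recovery \cite{CRT06}. It also appears inside the proof of the Yuan--Zhang lemma and in \cite[Lemma 2.1]{IP26}. Our observation is that this comparison, made against the kept entries outside $S$, is all that the theorem needs.

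\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.}
We write $[d]=\{1,\dots,d\}$, and $\ve_1,\dots,\ve_d$ are the coordinate vectors. For $F\subseteq[d]$, the vector $\vw_F$ equals $\vw$ on $F$ and is zero on $F^c=[d]\setminus F$. The covariance $\msig$ has eigenvalues $\lam_1\ge\dots\ge\lam_d\ge\lam_{d+1}:=0$ and corresponding orthonormal eigenvectors $\vv_1,\dots,\vv_d$. A random vector $\vx$ is $\sigma$-sub-Gaussian if $\mathbb{E}\exp(\va^\top\vx)\le\exp(\sigma^2\norm{\va}_2^2/2)$ for all $\va\in\R^d$. Expanding at $\va=\mathbf{0}$ shows that $\vx$ has mean zero and that $\lam_1\le\sigma^2$.

The formal setting is Model~3 of \cite{KSTZ26}. Taking $k=1$ and $\gamma=0.1$ gives our Model~\ref{model:general}.

\begin{model}[General sparse $k$-PCA model]\label{model:kpca}
Let $s,k\in[d]$ and $\gamma\in(0,\frac12)$. We observe independent samples $\vx_1,\dots,\vx_n$ from a $\sigma$-sub-Gaussian distribution whose covariance $\msig$ satisfies $\lam_k>0$ and $\lam_{k+1}\le(1-\gamma)\lam_k$. The columns of $\mv:=(\vv_1\ \cdots\ \vv_k)$ are all supported in one set $S$ with $|S|\le s$.
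\end{model}

\noindent\textbf{Sample covariance facts.}
We use Bernstein's inequality in the following form, which holds because a product of two sub-Gaussian variables is sub-exponential.

\begin{fact}[Lemma 2.7.7 and Corollary 2.8.3, \cite{Ver18}]\label{fact:bernstein}
There is a universal constant $c>0$ with the following property. Let $\hmsig=\frac1m\sum_{j=1}^m\vx_j\vx_j^\top$, where the $\vx_j$ are i.i.d.\ and $\sigma$-sub-Gaussian with covariance $\msig$. For fixed unit vectors $\va,\vb$ and $0<\eta\le\sigma^2$,
\[
\Pr\big[\,|\va^\top(\hmsig-\msig)\vb|>\eta\,\big]\le2\exp\Big(-\frac{cm\eta^2}{\sigma^4}\Big).
\]
\end{fact}

Its standard uniform version is needed only for the selection step.

\begin{corollary}\label{cor:net}
In the setting of Fact~\ref{fact:bernstein}, with probability at least $1-2(9d)^r\exp(-cm\eta^2/(4\sigma^4))$, every $r$-sparse unit vector $\vu$ satisfies $|\vu^\top(\hmsig-\msig)\vu|\le\eta$.
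\end{corollary}
\begin{proof}
There are at most $d^r$ supports of size $\min\{r,d\}$, and the unit sphere on each has a $\frac14$-net of at most $9^r$ points. The largest absolute value of a quadratic form on a sphere is at most twice that on such a net \cite[Corollary 4.2.13 and Exercise 4.4.3]{Ver18}. Apply Fact~\ref{fact:bernstein} with $\eta/2$ at every net point and take a union bound.
\end{proof}

\section{Main Results}\label{sec:main}

We work under Model~\ref{model:kpca}. Section~\ref{ssec:step} analyzes one iteration and is deterministic. Section~\ref{ssec:subspace} deduces the theorem. Rescaling the samples changes neither the output of the algorithm nor $\sigma^2/\lam_1$, so we assume $\lam_1=1$, and hence $\sigma\ge1$. Fix $\eps\in(0,\gamma]$ and put $\rho:=\eps/k$.

\subsection{One truncated power step}\label{ssec:step}

We first choose the eigenspace to track, as in \cite[Lemma 5]{KSTZ26}.

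\begin{lemma}\label{lem:gap}
Some interval $(\mu,\mu+\rho)\subseteq(1-\eps,1)$ contains no eigenvalue of $\msig$.
\end{lemma}
\begin{proof}
The interval $(1-\eps,1)$ contains $k$ disjoint open intervals of length $\rho$. Since $\lam_1=1$ and $\lam_{k+1}\le1-\gamma\le1-\eps$, it contains at most $k-1$ eigenvalues.
\end{proof}

Let $\mpp$ be the orthogonal projector onto the span of the eigenvectors with eigenvalue at least $\mu+\rho$, and let $\mq:=\id-\mpp$. The range of $\mpp$ contains $\vv_1$ and lies in the span of $\vv_1,\dots,\vv_k$. Thus $\mpp\vw$ is supported in $S$ for every $\vw$, and
\begin{equation}\label{eq:proj}
\norm{\mpp\vw}_2\le\norm{\vw_S}_2,\qquad
\norm{\mpp\msig\vw}_2\ge(\mu+\rho)\norm{\mpp\vw}_2,\qquad
\norm{\mq\msig\vw}_2\le\mu\norm{\mq\vw}_2 .
\end{equation}
We measure progress by $\tan\theta(\vw):=\norm{\mq\vw}_2/\norm{\mpp\vw}_2$, taken to be $\infty$ if $\mpp\vw=\mathbf{0}$.

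The next lemma is our only estimate on truncation.

\begin{lemma}[Entrywise truncation bound]\label{lem:trunc}
If $r>s$ and $\norm{\vy-\vw}_\infty\le\nu$, then
\[
\norm{\Top_r(\vy)-\vw}_\infty\le\frac{\norm{\vw_{S^c}}_2}{\sqrt{r-s}}+2\nu .
\]
\end{lemma}
\begin{proof}
On a kept coordinate the error is at most $\nu$. If a coordinate $j$ is discarded, then at least $r-s$ coordinates outside $S$ are kept, so one of them, $\ell$, has $|w_\ell|\le\norm{\vw_{S^c}}_2/\sqrt{r-s}$. The error at $j$ is $|w_j|\le|y_j|+\nu\le|y_\ell|+\nu\le|w_\ell|+2\nu$.
\end{proof}

It follows that a truncated step contracts the tangent whenever the matrix-vector product is accurate entrywise.

\begin{lemma}[Progress]\label{lem:progress}
Let $r\ge(16s/\rho)^2$, $\nu:=\rho\sqrt\eps/(16\sqrt r)$, and $\tau\in[\sqrt\eps,\sqrt s]$. If $\vu$ is a unit vector with $\tan\theta(\vu)\le\tau$, and $\norm{\vy-\msig\vu}_\infty\le\nu$, then
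\[
\tan\theta(\Top_r(\vy))\le\Big(1-\frac\rho2\Big)\tau .
\]
\end{lemma}
\begin{proof}
Put $\alpha:=\norm{\mpp\vu}_2>0$, so that $\norm{\mq\vu}_2\le\tau\alpha$. Let $\vw:=\msig\vu$, $\vz:=\Top_r(\vy)$, and $\vh:=\vz-\vw$, and let $F$ be the set of kept coordinates. We bound the error $\vh$ on $F$ and on $S$.

From $1=\norm{\vu}_2\le\alpha+\tau\alpha$ and $\sqrt\eps\le\min\{1,\tau\}$ we get $\sqrt\eps\le2\tau\alpha$. Since $\vz$ agrees with $\vy$ on $F$,
\begin{equation}\label{eq:hF}
\norm{\vh_F}_2\le\sqrt r\,\nu\le\frac\rho8\,\tau\alpha .
\end{equation}
Outside $S$ the vector $\vw$ agrees with $\mq\vw$, so $\norm{\vw_{S^c}}_2\le\norm{\mq\vw}_2\le\tau\alpha$. We apply Lemma~\ref{lem:trunc}, using $r-s\ge r/2$ and the bound on $\nu$ in \eqref{eq:hF}:
\begin{equation}\label{eq:hS}
\norm{\vh_S}_2\le\sqrt s\,\norm{\vh}_\infty\le\sqrt{\frac sr}\Big(\sqrt2+\frac14\Big)\tau\alpha\le\frac{\rho}{8}\cdot\frac{\tau\alpha}{\sqrt s}\le\frac\rho8\min\{1,\tau\}\,\alpha .
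\end{equation}

The vector $\vz-\mpp\vw=\mq\vw+\vh$ vanishes outside $S\cup F$, and its image under $\mq$ is $\mq\vz$. Hence \eqref{eq:proj}, \eqref{eq:hF}, and \eqref{eq:hS} give
\begin{align*}
\norm{\mq\vz}_2&\le\norm{(\mq\vw+\vh)_{S\cup F}}_2\le\norm{\mq\vw}_2+\norm{\vh_S}_2+\norm{\vh_F}_2\le\Big(\mu+\frac\rho4\Big)\tau\alpha,\\
\norm{\mpp\vz}_2&\ge\norm{\mpp\vw}_2-\norm{\mpp\vh}_2\ge\norm{\mpp\vw}_2-\norm{\vh_S}_2\ge\Big(\mu+\frac{7\rho}8\Big)\alpha .
\end{align*}
Dividing, and using $\mu+\frac{7\rho}8\le1$, we obtain $\tan\theta(\vz)\le(1-\frac{5\rho}8)\tau$.
\end{proof}

\subsection{Sparse subspace estimation}\label{ssec:subspace}

Iterating Lemma~\ref{lem:progress} along one restart bounds the Rayleigh quotient of the output.

\begin{proposition}\label{prop:rayleigh}
Let $r\ge(16s/\rho)^2$ and $\rho^{-1}\log(s/\eps)\le T\le n$. The output $\vu$ of Algorithm~\ref{alg:tpm} satisfies $\vu^\top\msig\vu\ge1-4\eps$, except with probability at most
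\begin{equation}\label{eq:fail}
2dT\exp\Big(-\frac{cB\rho^2\eps}{256\,r\sigma^4}\Big)+2(9d)^r\exp\Big(-\frac{cn\eps^2}{4\sigma^4}\Big).
\end{equation}
\end{proposition}
\begin{proof}
The unit vector $\vv_1$ is $s$-sparse, so $\norm{\mpp\ve_i}_2\ge|\langle\vv_1,\ve_i\rangle|\ge1/\sqrt s$ for some $i$. Fix this $i$ and write $\vu_t:=\vu_t^{(i)}$. Then $\tan\theta(\vu_0)\le\sqrt s$.

Let $\nu$ be as in Lemma~\ref{lem:progress}. We claim that, except with probability \eqref{eq:fail},
\begin{align}
\norm{(\hmsig_t-\msig)\vu_{t-1}}_\infty&\le\nu\quad\text{for all }t\in[T],\label{eq:event1}\\
|\vw^\top(\hmsig-\msig)\vw|&\le\eps\quad\text{for all $r$-sparse unit vectors }\vw.\label{eq:event2}
\end{align}
For \eqref{eq:event1}, the $t$-th batch is independent of $\vu_{t-1}$. We may therefore condition on $\vu_{t-1}$, apply Fact~\ref{fact:bernstein} with $\va=\ve_j$ and $\vb=\vu_{t-1}$, and take a union bound over $(j,t)\in[d]\times[T]$. For \eqref{eq:event2}, apply Corollary~\ref{cor:net}. Assume from now on that both hold.

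By \eqref{eq:event1}, Lemma~\ref{lem:progress} with $\vy=\hmsig_t\vu_{t-1}$, and induction on $t$,
\[
\tan\theta(\vu_t)\le\max\Big\{\sqrt\eps,\ \Big(1-\frac\rho2\Big)^t\sqrt s\Big\}\qquad\text{for }0\le t\le T.
\]
At $t=T$ the maximum equals $\sqrt\eps$. Thus $\norm{\mq\vu_T}_2^2\le\eps$, and $\vu_T^\top\msig\vu_T\ge(\mu+\rho)\norm{\mpp\vu_T}_2^2\ge(1-\eps)^2$. Since $\vu$ and $\vu_T$ are $r$-sparse, \eqref{eq:event2} and the selection rule give
\[
\vu^\top\msig\vu\ge\vu^\top\hmsig\vu-\eps\ge\vu_T^\top\hmsig\vu_T-\eps\ge\vu_T^\top\msig\vu_T-2\eps\ge1-4\eps.\qedhere
\]
\end{proof}

It remains to choose $\eps$. We state the theorem without the normalization $\lam_1=1$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ for which the following holds. Under Model~\ref{model:kpca}, let $\delta,\Delta\in(0,1)$ and suppose that
\[
r\ge\frac{Cs^2k^2}{\Delta^2\gamma^2},\qquad
T\ge\frac{Ck}{\Delta\gamma}\log\frac{s}{\Delta\gamma},\qquad
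n\ge C\Big(\frac{\sigma^2}{\lam_1}\Big)^2\frac{rTk^2}{\Delta^3\gamma^3}\log\frac{dT}\delta .
\]
Then Algorithm~\ref{alg:tpm} takes $O(nd^2)$ time, its output $\vu$ is an $r$-sparse unit vector, and $\norm{\mv^\top\vu}_2^2\ge1-\Delta$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Normalize $\lam_1=1$, and set $\eps:=\Delta\gamma/4$ and $L:=\log(dT/\delta)$. For large $C$, the hypotheses of Proposition~\ref{prop:rayleigh} hold (as $s/(\Delta\gamma)\ge2$), and we have $L\ge\log2$ and $B\ge n/(2T)$. So \eqref{eq:fail} is at most $2dTe^{-KL}+2(9d)^re^{-KrL}$ with $K:=2^{-15}cC$. Each term is at most $\delta/2$ once $K\ge7$. Hence, with probability at least $1-\delta$,
\[
1-\Delta\gamma\le\vu^\top\msig\vu\le\norm{\mv^\top\vu}_2^2+(1-\gamma)\big(1-\norm{\mv^\top\vu}_2^2\big)=1-\gamma\big(1-\norm{\mv^\top\vu}_2^2\big),
\]
which rearranges to $\norm{\mv^\top\vu}_2^2\ge1-\Delta$.

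For the running time, we multiply by $\hmsig_t$ directly from its batch in $O(Bd)$ time, and compute $\Top_r$ by linear-time selection. The $dT$ iterations thus cost $O(nd^2)$ in total. Each of the $d$ final quadratic forms costs $O(nd)$.
\end{proof}

\noindent\textbf{Comparison with the original statement.}
Theorem~2 of \cite{KSTZ26} takes $r$ and $T$ to be of the order of our lower bounds.\footnote{It writes $r=\Omega(\cdot)$ and $T=\Omega(\cdot)$ with appropriate constants. We read this as fixing their orders, since they cannot grow freely while $n$ stays fixed: for example, $T>n$ leaves the batches empty. Theorem~\ref{thm:main} also covers all larger $r$ and $T$, with $n$ scaled accordingly.} For these values our condition on $n$ becomes
\[
n=\Omega\bigg(\Big(\frac{\sigma^2}{\lam_1}\Big)^2s^2\,\frac{k^5}{\Delta^6\gamma^6}\,\log\Big(\frac{dT}\delta\Big)\log\Big(\frac s{\Delta\gamma}\Big)\bigg).
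\]
Their condition has $\lam_k\le\lam_1$ in place of $\lam_1$, and $\frac{k^5}{\Delta^6\gamma^6}+\frac{k^2}{\Delta^2\gamma^6}$ in place of $\frac{k^5}{\Delta^6\gamma^6}$. It therefore implies ours, and the conclusions are the same. Theorem~\ref{thm:informal} is the case $k=1$ and $\Delta=\gamma=\frac1{10}$.

\begin{thebibliography}{HMWW26}

\bibitem[BR13]{BR13}
Q.~Berthet and P.~Rigollet.
Complexity theoretic lower bounds for sparse principal component detection.
In \emph{Conference on Learning Theory}, 2013.

\bibitem[CRT06]{CRT06}
E.~Cand\`es, J.~Romberg, and T.~Tao.
Stable signal recovery from incomplete and inaccurate measurements.
\emph{Communications on Pure and Applied Mathematics}, 59(8), 2006.

\bibitem[DM16]{DM16}
Y.~Deshpande and A.~Montanari.
Sparse PCA via covariance thresholding.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[HMWW26]{HMWW26}
N.~Haj{\l}asz, C.~Musco, J.~Weare, and R.~J.~Webber.
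Dimension-independent eigenvalue approximation for sparse matrices.
arXiv:2610.14620, 2026.

\bibitem[HP14]{HP14}
M.~Hardt and E.~Price.
The noisy power method: a meta algorithm with applications.
In \emph{Advances in Neural Information Processing Systems}, 2014. Numbering follows arXiv:1311.2495.

\bibitem[IP26]{IP26}
G.~Iakovidis and A.~Pensia.
Fast algorithms for sparse PCA and robust sparse estimation.
arXiv:2609.09701, 2026.

\bibitem[JL09]{JL09}
I.~M.~Johnstone and A.~Y.~Lu.
On consistency and sparsity for principal components analysis in high dimensions.
\emph{Journal of the American Statistical Association}, 104(486), 2009.

\bibitem[KSTZ26]{KSTZ26}
S.~Kumar, P.~Sarkar, K.~Tian, and P.~Zhang.
Combinatorial sparse PCA beyond the spiked identity model.
In \emph{International Conference on Machine Learning}, 2026. Numbering follows arXiv:2603.02607.

\bibitem[Ma13]{Ma13}
Z.~Ma.
Sparse principal component analysis and iterative thresholding.
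\emph{Annals of Statistics}, 41(2), 2013.

\bibitem[VCLR13]{VCLR13}
V.~Q.~Vu, J.~Cho, J.~Lei, and K.~Rohe.
Fantope projection and selection: a near-optimal convex relaxation of sparse PCA.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Ver18]{Ver18}
R.~Vershynin.
\emph{High-Dimensional Probability: An Introduction with Applications in Data Science}.
Cambridge University Press, 2018.

\bibitem[YZ13]{YZ13}
X.-T.~Yuan and T.~Zhang.
Truncated power method for sparse eigenvalue problems.
\emph{Journal of Machine Learning Research}, 14, 2013.

\end{thebibliography}
\end{document}
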